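# How Much Blurring Stops a Few Good Predictions? An Exact Threshold for Local Selective Labeling with Many Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of a social network publish blurred versions of a private label, and an adversary predicts labels, abstaining when unsure. Chaudhari, Avadhanula and Sarawagi asked how blurring and such selective prediction are related. We study this question in the sparse block model with $m$ labels, average degree $d$ and homophily $1/d<\lambda<1/\sqrt d$, as first the network size and then $m$ tend to infinity. The blurring mechanism may be any channel that treats the labels symmetrically.

Against adversaries that read bounded neighborhoods, the deciding quantity is the moment of order $p=\log d/\log(1/\lambda)$ of the mechanism's likelihood ratio. It settles the outcome up to logarithmic factors. At the critical scale, a quadratic integral equation gives the exact threshold. Below the threshold, only a polynomially small fraction of nodes can be labeled with any fixed accuracy. Above it, a constant fraction can be labeled with accuracy $1-O(1/m)$. We solve the equation for randomized response, and show that two mechanisms with arbitrarily large safety margins can be unsafe together. In the same model, exhaustive search defeats every informative mechanism.

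**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**Keywords:** selective prediction; blurring; stochastic block model; belief propagation

## 1. INTRODUCTION

Attributes such as a user's city can be inferred from those of the user's friends. Chaudhari, Avadhanula and Sarawagi [3] observed that overall accuracy understates this risk. On a Twitter graph with 2,113 possible cities, most nodes could not be labeled, yet a sizable selected set could be labeled reliably. They left open how information blurring interacts with selective prediction. We consider the following version of their question.

*Every user passes a label through a random mechanism and publishes the result. For which mechanisms can an adversary who reads network neighborhoods label a constant fraction of the users with high accuracy?*

The usual measures of disclosure do not answer it. In the model below, randomized response remains safe with a differential privacy budget of order $\log m$, while another mechanism fails with a budget of order $\log\log m$.

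The reason is that the network weights evidence in its own way. Each hop multiplies the excess of a likelihood ratio over one by $\lambda$, and multiplies the number of nodes that receive it by $d$. The conserved quantity is therefore the moment of order $p$, where $d\lambda^p=1$. When $p<2$, weak evidence dies out, but rare strong evidence travels far enough to meet other such evidence and multiply with it. A few good predictions can then set off many more.

We determine when this happens, for label-symmetric mechanisms in the sparse block model with many labels and $1<p<2$. We make three contributions.

First, we give the threshold for local adversaries, including its constant, as the point where an integral equation ceases to be solvable (Theorem 4.1). The impossibility half covers every local rule of every radius.

Second, we solve the equation for randomized response at any participation rate (Corollary 6.1). Within our parameter range, this settles the noisy-label problem posed by Kanade, Mossel and Schramm [8]. We also show that safety margins do not survive when mechanisms are combined (Corollary 6.3).

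Third, we show that the protection depends on limiting the adversary. An exponential-time algorithm succeeds against every informative mechanism (Theorem 6.1).

Section 2 defines the model and Section 3 reviews earlier work. Section 4 states the threshold, Section 5 proves it, and Section 6 derives the consequences.

## 2. PROBLEM SETUP AND NOTATIONS

The network has $n$ nodes with independent uniform labels in $\{1,\dots,m\}$. Given the labels, two nodes are joined independently with probability $d(1-\lambda+\lambda m)/n$ if their labels agree, and $d(1-\lambda)/n$ otherwise. Throughout, $d$ and $\lambda\in(0,1)$ are fixed and satisfy
$$d\lambda>1,\qquad d\lambda^2<1 .$$
We write
$$a=d\lambda,\quad h=\log\frac1\lambda,\quad p=\frac{\log d}{h}\in(1,2),\quad \alpha=p-1,\quad T=\log m,\quad \ell=\frac Th .$$
Let $\rho>0$ solve $\rho=1-e^{-a\rho}$, and put $\gamma=\Pr(\mathrm{Poisson}(a\rho)\ge2)$.

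**Mechanisms.** Each node independently publishes a report drawn from a channel $P(\cdot\mid c)$, where $c$ is its label. Silence is a possible report. A report $y$ has the likelihood ratios
$$A_c=\frac{P(y\mid c)}{\frac1m\sum_{c'}P(y\mid c')} .$$
We regard $\mathbf A=(A_c)$ as a random vector, with $y$ generated from a uniform label. We assume that the mechanism is *symmetric*, meaning that the law of $\mathbf A$ is invariant under permutations of its coordinates. We consider one mechanism for each $m$.

**Local rules.** A rule of radius $r$ sees a node's $r$-neighborhood and the reports in it. It outputs a label or abstains. Its *coverage* is the probability that it predicts, and its *accuracy* is the probability that a prediction is correct. Both are taken in the limit $n\to\infty$. The radius may depend arbitrarily on $m$.

We call the network

- *safe* if there is a constant $C$ such that, for each $\sigma>0$ and all large $m$, every local rule with accuracy at least $\sigma$ has coverage at most $C/(\sigma^p m^\alpha\ell^2)$;
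- *exposed* if, for each $\delta>0$ and all large $m$, some rule of radius $O(\log^5 m)$ has coverage at least $\gamma-\delta$ and accuracy $1-O(1/m)$.

## 3. EXISTING/RELATED APPROACHES

### 3.1 Block models with side information

The condition $d\lambda^2<1$ places us below the Kesten–Stigum bound. For fixed $m$, sufficiently noisy observations of a distant level of a tree are then useless [7]. Exact observations remain useful when $d\lambda>1$ and $m$ is large [9]. Using the cavity method, Zhang, Moore and Zdeborová [11] predicted that accuracy can jump as labels are revealed. Gu and Polyanskiy [6] proved that belief propagation can have several fixed points under weak side information.

The closest result is due to Kanade, Mossel and Schramm [8]. They show that any fixed fraction of exact labels permits nontrivial local recovery once $m$ is large and $d\lambda>1$. Their rule looks for the same label in two branches, an idea that we reuse in Lemma 5.5. They note that their proof does not extend to noisy labels and leave that case open. These works do not locate the threshold as a function of the mechanism.

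Without side information, the exhaustive-search bound of Banks et al. [2] tends to $d\lambda>2$ as $m\to\infty$. For $m$ growing with $n$, Chin et al. [4] prove recovery when $d\lambda>14$ and impossibility when $d\lambda<1$. They also identify a fractional power of $\lambda$ as the relevant signal strength when $m\gg\sqrt n$.

### 3.2 Recursions on trees

On a logarithmic scale, our recursion resembles the depinning model of Derrida and Retaux [5] and parking on trees [1]. The quadratic convolution equation and the Bessel solution of its source-free form come from the Derrida–Retaux literature. Our task is to derive such an equation rigorously from the $m$-dimensional posterior, with a general source and uniformly in the depth. We use no theorem from that literature.

## 4. OUR APPROACH

### 4.1 Measuring what a mechanism discloses

Define the *leakage* and the *profile* of a mechanism by
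$$L_m=\mathbb E A_1^p-1,\qquad g_m(t)=\frac{\ell^2}{2}\,\mathbb E\big[A_1^p\,\mathbf 1\{A_1\ge m^t\}\big]\quad(0<t<1).$$
For a nonnegative function $f$ on $(0,1)$, let
$$Qf(t)=\iint_{s,s'>0,\ t<s+s'<1}f(s)f(s')\,ds\,ds'=\int_t^1 f*f .$$

Informally, $f(t)$ will be the flow of $p$-th moment past the likelihood ratio $m^t$. The flow is supplied by reports, which contribute $g(t)$, and by meetings of two pieces of evidence, which contribute $Qf(t)$. The constraint $s+s'<1$ appears because a posterior probability cannot exceed one.

For a bounded nonincreasing $g\ge0$, define its *margin*
$$\theta(g)=\sup\{\theta\ge0:\ f=\theta g+Qf\text{ has a bounded solution }f\ge0\}.$$
Every solution is nonincreasing. A bounded $f\ge0$ with $f\ge\theta g+Qf$ suffices for solvability, since iteration from zero then increases to a solution.

### 4.2 The threshold

**Theorem 4.1** *Consider symmetric mechanisms in the model of Section 2, and let $g\ge0$ be bounded and nonincreasing.*

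*(a) If $\ell^2L_m$ is bounded, $\limsup_m g_m\le g$ almost everywhere, and $\theta(g)>1$, then the network is safe.*

*(b) If $\liminf_m g_m\ge g$ almost everywhere and $\theta(g)<1$, then the network is exposed.*

*(c) If $L_m>\log^2m$ for all large $m$, then the network is exposed.*

## 5. PROOF OF THE THRESHOLD

We first define the flow precisely, then bound it from above, and finally bound it from below. The letters $C$ and $\kappa$ denote positive constants independent of $m$ and of the depth. Asymptotic notation refers to $m\to\infty$.

### 5.1 The posterior and its flow

As $n\to\infty$, a fixed-radius neighborhood converges to a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring [10, 8]. Each child copies its parent's label with probability $\lambda$ and otherwise draws a uniform label.

Let $\mathbf W^r$ be $m$ times the root's posterior given the tree and the reports at depths below $r$. Thus $\mathbf W^0=\mathbf 1$ and $\mathbf W^1=\mathbf A$. These vectors are exchangeable and form a martingale in $r$. In particular, expectations of convex functions of $W^r_1$ increase with $r$.

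Take $N\sim\mathrm{Poisson}(d)$ and independent *factors* $\mathbf Y^0,\dots,\mathbf Y^N$. Here $\mathbf Y^0$ is a copy of $\mathbf A$, and the others are copies of $1-\lambda+\lambda\mathbf W^r$. Put
$$U_c=\prod_{i=0}^NY^i_c,\qquad Z=\frac1m\sum_cU_c\ \ge\ (1-\lambda)^N .$$
Given root label $c$, the actual factors have density $U_c$ with respect to this product law. Hence, for any function $F$,
$$\mathbb E F(\mathbf W^{r+1})=\mathbb E\big[Z\,F(\mathbf U/Z)\big].\tag{1}$$

Let $\varphi(w)=w^p-1-p(w-1)$ and $M_r=\mathbb E\varphi(W_1^r)$. Then $M_r$ is nondecreasing and $M_1=L_m$. We separate the scales with the convex functions
$$\psi_u(w)=p\alpha\int_{e^u}^\infty(w-1-y)_+\,y^{\alpha-1}\,dy .$$
If $x=(w-1)_+$ and $\tau$ has density $p\alpha\tau^{\alpha-1}(1-\tau)$ on $(0,1)$, then $\psi_u(w)=x^p\Pr(x\tau\ge e^u)$. Since $d\lambda^p=1$,
$$d\,\psi_u(1-\lambda+\lambda w)=\psi_{u+h}(w).\tag{2}$$
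For $u\ge0$ we have $\psi_u\le w^p$, $\psi_u'\le Cw^\alpha$ and $\psi_u''\le Cw^{p-2}$. So $C\varphi-\psi_u$ is convex, and
$$0\le\mathbb E\psi_u(W_1^{r+1})-\mathbb E\psi_u(W_1^r)\le C(M_{r+1}-M_r).\tag{3}$$

Define the *flow*
$$f_r(t)=\frac{\ell^2}2\,\mathbb E\big[\psi_{tT}(W^r_1)-\psi_{tT+h}(W^r_1)\big].$$
It is nonnegative and vanishes for $t\ge1$. It increases with $r$, because $\psi_u-\psi_{u+h}$ is convex. From $\int_0^\infty(\psi_u-\psi_{u+h})\,du=\int_0^h\psi_u\,du$ and (3), we get
$$\int_0^1(f_{r+1}-f_r)\le CT(M_{r+1}-M_r).\tag{4}$$

Finally, with $x=(W^r_1-1)_+$, define the measure
$$\mu_r(I)=\frac\ell2\,\mathbb E\big[x^p\,\mathbf 1\{(\log x)/T\in I\}\big].$$
Let $\Theta\ge0$ be the sum of $-\log\tau$ and an independent uniform variable on $[0,h]$. The formula for $\psi_u$ gives the following fact.

**(S)** *Shifting $\mu_r$ to the left by an independent $\Theta/T$ produces the measure with density $f_r$. Moreover, $\Pr(\Theta>s)\le Ce^{-\alpha s}$.*

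### 5.2 Below the threshold

In Lemmas 5.1–5.3 we assume that
$$L_m=O(T^{-2}),\qquad M_r\le\Gamma/T\tag{5}$$
for a fixed $\Gamma$. All estimates are uniform over such $r$.

We write $C_N$ for a quantity bounded by $C^{N+1}$. Since $N$ is Poisson, $\mathbb EC_N=O(1)$, and $\mathbb E[C_N\mathbf 1\{N\ge x\}]$ decays faster than every exponential in $x$.

Call factor $i$ *active* if $Y_1^i\ge2$. Let $\chi(w)=\min\{(w-1)^2,|w-1|\}$. We have $\chi\le C\varphi$, and $w^p\le C\varphi(w)$ for $w\ge2$. Thus every factor satisfies
$$\mathbb E\chi(Y_1)=O(T^{-1}),\qquad \mathbb E[Y_1^p\mathbf 1\{Y_1\ge2\}]=O(T^{-1}),\qquad\|Y_1-1\|_p=O(T^{-1/2}).$$
For $\mathbf Y^0$, the first two bounds improve to $O(T^{-2})$. Independence yields two estimates.

**(E1)** The event that at least $k$ factors are active contributes $O(T^{-k})$ to $\mathbb E[C_N(1+U_1^p)]$. If factor $0$ must be among them, the contribution is $O(T^{-k-1})$.

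**(E2)** Fix $i$, and set $q_c=Y^i_c/m$ and $R_c=\prod_{j\ne i}Y^j_c$. Then $\mathbf q$ is a probability vector and $Z=\sum_cq_cR_c$. Given $N$ and $\mathbf Y^i$, both $|R_c-1|$ and $|Z-1|$ have mean at most $CNT^{-1/2}$.

Put $\zeta=\alpha/p<1/2$.

**Lemma 5.1** *Under (5), both $M_{r+1}-M_r$ and $\mathbb E\chi(W^r_1)$ are $O(T^{-1-\zeta})$.*

*Proof.* Let $\Delta=Z^{-\alpha}-1$. By (1),
$$1+M_{r+1}=\mathbb EU_1^p+\mathbb E\Delta+\mathbb E[(U_1^p-1)\Delta].$$
We bound the three terms in turn.

The first equals $(1+L_m)\exp(d\,\mathbb E\varphi(Y^1_1))$. The function $\varphi(w)-d\varphi(1-\lambda+\lambda w)$ vanishes together with its derivative at $1$. Its second derivative is
$$p\alpha\big[w^{p-2}-(w+1/\lambda-1)^{p-2}\big]>0,$$
so it is at least $\kappa\chi(w)$. Hence
$$\mathbb EU_1^p\le1+M_r-\kappa\,\mathbb E\chi(W_1^r)+O(T^{-2}).$$

For the second term, the coordinates of each factor average to one, so
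$$Z-1=\frac1m\sum_c\sum_{|S|\ge2}\prod_{i\in S}(Y^i_c-1).$$
Given $N$, this has mean zero and $L^p$ norm at most $C_N/T$. The lower bound on $Z$ gives
$$\Delta\le-\alpha(Z-1)+C_N|Z-1|^p,\qquad|\Delta|\le C_N\min\{1,|Z-1|\}.$$
Thus $\mathbb E\Delta\le O(T^{-p})$.

For the third term, suppose first that no factor is active. Then $|U_1^p-1|\le C_N\sum_i\min\{1,|Y^i_1-1|\}$. Given $N$, the right side has $L^{1/\zeta}$ norm at most $C_NT^{-\zeta}$. Hölder's inequality bounds the contribution by $O(T^{-1-\zeta})$. If only factor $i$ is active, then $|U_1^p-1|\le C_N(Y_1^i)^p$, and (E2) gives $O(T^{-3/2})$. The remaining cases give $O(T^{-2})$ by (E1).

We have shown that
$$M_{r+1}-M_r+\kappa\,\mathbb E\chi(W_1^r)\le O(T^{-1-\zeta}).$$
Both $M_{r+1}-M_r$ and $\mathbb E\chi(W_1^r)$ are nonnegative. ∎

Consequently every factor satisfies $\mathbb E\chi(Y_1)=O(T^{-1-\zeta})$. Next we show that evidence for one label rarely depresses the others.

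**Lemma 5.2** *Under (5), $D_r:=\mathbb E[(W_1^r-1)_+^p(1-W^r_2)_+]=o(1/T)$.*

*Proof.* By (1), $D_{r+1}=\mathbb EI$, where
$$I=Z^{-\alpha}(U_1-Z)_+^p(1-U_2/Z)_+\le C_NU_1^p .$$
By (E1), the cases with two or more active factors, or with factor $0$ active, contribute $O(T^{-2})$.

If no factor is active, then $p+1>2$ gives
$$I\le C_N\Big(|Z-1|^p+\sum_i\big(\chi(Y^i_1)+\chi(Y^i_2)\big)\Big).$$
This has mean $o(1/T)$.

Suppose that only factor $i\ge1$ is active. By (E2), $R_1$, $R_2$ and $Z$ are all within $T^{-1/4}$ of one, except with conditional probability $CNT^{-1/4}$. When they are,
$$I\le(Y_1^i-1)_+^p(1-Y^i_2)_++CT^{-1/4}(Y_1^i)^p .$$
This case therefore contributes at most $d\lambda^{p+1}D_r+O(T^{-5/4})$.

Thus $D_{r+1}\le\lambda D_r+o(1/T)$. Since (5) also holds at every smaller depth and $D_0=0$, the lemma follows. ∎

Set $u_0=(\zeta/2)\log T$ and $t_0=u_0/T$.

**Lemma 5.3** *Under (5), for fixed $\delta>0$ and uniformly in $t\in[t_0,1)$,*
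$$f_r(t)\le g_m(t)+(\mu_r\otimes\mu_r)\{s,s'\ge0:\ t-\delta\le s+s'\le1+\delta\}+o(1).$$

*Proof.* Put $u=tT$ and $\Phi(x,z)=z\psi_u(x/z)$. This function is nonincreasing in $z$, is at most $x^pz^{-\alpha}$, and vanishes unless $x/z>e^u$. By (1) and (3),
$$\mathbb E\psi_u(W_1^r)\le\mathbb E\Phi(U_1,Z).$$
We split the right side according to the active factors.

*No active factor.* Here $\Phi$ vanishes unless $N+1\ge\kappa\log T$. The contribution is $o(T^{-2})$.

*One active factor.* Let it be $i$, and write $v=Y^i_1$. Put
$$\tilde R_c=\prod_{j\ne i}\min\{Y^j_c,2\},\qquad\tilde Z=\sum_cq_c\tilde R_c .$$
In this case $U_1=v\tilde R_1$ and $Z\ge\max\{\tilde Z,(1-\lambda)^N\}$. For all values of the other factors,
$$\Phi\big(v\tilde R_1,\max\{\tilde Z,(1-\lambda)^N\}\big)\le\psi_u(v)+k_1(\tilde R_1-1)+k_2(\tilde Z-1)+C_Nv^p\big[(\tilde R_1-1)^2+(\tilde Z-1)^2\big],$$
where $k_1,k_2$ depend only on $u,v$ and are $O(v^p)$. If both deviations are at most $1/4$, this is Taylor's formula. Otherwise it follows from $\Phi\le x^pz^{-\alpha}$.

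The left side is nonnegative, so we may drop the requirement that the other factors be inactive. Given $N$ and $\mathbf Y^i$, the means and second moments of $\tilde R_c-1$ are at most $C_NT^{-1-\zeta}$ in absolute value, by Lemma 5.1. By convexity, the same holds for $\tilde Z-1$. Summing over $i$ and using (2), we bound the contribution by
$$\mathbb E\psi_u(A_1)+\mathbb E\psi_{u+h}(W_1^r)+O(T^{-2-\zeta}).$$

*Exactly two active factors $i,j\ge1$.* Write their first coordinates as $v=1+\lambda m^s$ and $v'=1+\lambda m^{s'}$, so that $s,s'\ge0$.

If $s+s'<t-\delta$, then $\Phi$ vanishes unless $N+1\ge\kappa\delta T$. If $s+s'>1+\delta$, then $Z\ge U_1/m$ gives
$$\Phi\le U_1m^\alpha\le C_N(vv')^pm^{-\alpha\delta}.$$
Both ranges contribute $o(T^{-2})$. In the remaining range we use
$$\Phi\le(vv')^p\Big[1+C_N\sum_{k\ne i,j}|Y^k_1-1|+C_N(1-Z)_+\Big],\qquad(1-Z)_+\le\sum_cq_c\sum_{k\ne i}(1-Y^k_c)_+ .$$
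The error terms with $k\ne i,j$ contribute $O(T^{-5/2})$. The term with $k=j$ vanishes for $c=1$. For the other labels it contributes $O(D_r/T)=o(T^{-2})$ in total, by independence and Lemma 5.2.

Since $v^p-(v-1)^p\le C\chi(v)$ for $v\ge2$, replacing $(vv')^p$ by $(v-1)^p(v'-1)^p$ costs $o(T^{-2})$. There are $d^2/2$ pairs on average, and $d(v-1)^p=m^{ps}$. The contribution is therefore at most $2/\ell^2$ times the product measure in the statement, plus $o(T^{-2})$.

*All other cases* contribute $O(T^{-3})$, by (E1).

Subtract $\mathbb E\psi_{u+h}(W_1^r)$ and multiply by $\ell^2/2$. The lemma follows because $(\ell^2/2)\mathbb E\psi_u(A_1)\le g_m(t)$. ∎

**Proof of Theorem 4.1(a).** We construct a barrier for the flow and show that it is never crossed.

*The barrier.* If $g=0$, replace it by the constant $1/4$, whose margin is at least $2$ because $Q1\le1/2$. Choose $\theta>1$ and a bounded solution $f=\theta g+Qf$.

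Positivity of $f$ on $(0,x)$ implies positivity on $(0,\min\{2x,1\})$, so $f>0$ on $(0,1)$. Hence $f*f$ is bounded below on $[1/2,1]$, and $Qf(t)\ge\kappa(1-t)$.

Let $G$ be a constant that bounds $g_m$ on $[t_0,1)$ for all large $m$. For small $\eta>0$, put
$$e(t)=3\eta+G\,\mathbf 1\{t\le2\eta\}+\big(g(t-\eta)-g(t)\big)\mathbf 1\{t>2\eta\},\qquad f^*=f/\theta+e .$$
The function $e$ is uniformly bounded and $\|e\|_1=O(\eta)$. We may therefore fix $\eta$ so small that
$$Qf^*\le\theta^{-2}Qf+C\eta(1-t)\le\theta^{-1}Qf .$$
Monotonicity of $g_m$, applied on a finite grid, gives $g_m\le g+e-2\eta$ on $[t_0,1)$ for large $m$. Thus
$$f^*\ge g_m+Qf^*+2\eta\quad\text{on }[t_0,1).\tag{6}$$

*The induction.* Let $\Gamma=2h\|f^*\|_1+2$. We claim that, for large $m$ and every $r$,
$$M_r\le(\Gamma-1)/T,\qquad f_r\le f^*\text{ on }[t_0,1).$$
This is trivial for $r=0$. Suppose it holds at $r$. Lemma 5.1 shows that (5) holds at $r+1$. By (4), the function $f_{r+1}$ exceeds $f^*$ on $[t_0,1)$ by $o(1)$ in $L^1$.

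Lemma 5.1 at depth $r+1$ gives
$$\mu_{r+1}([0,2t_0])\le\ell\,e^{2\alpha u_0}\,\mathbb E\chi(W_1^{r+1})=o(1).$$
Apply (S) to the mass above $2t_0$, noting that $\Pr(\Theta\le u_0)\to1$. It shows that the product measure in Lemma 5.3, at depth $r+1$, is at most
$$Qf^*(t)+3\delta\|f^*\|_\infty^2+o(1).$$
Fix $\delta$ with $3\delta\|f^*\|_\infty^2<\eta$. Lemma 5.3 and (6) now give $f_{r+1}\le f^*$ on $[t_0,1)$.

The same use of (S) gives $\mu_{r+1}([0,\infty))\le\|f^*\|_1+o(1)$. Since $\varphi(w)\le(w-1)_+^p\mathbf 1\{w\ge2\}+C\chi(w)$, we obtain
$$M_{r+1}\le\frac{2h\|f^*\|_1+o(1)}{T}\le\frac{\Gamma-1}T .$$
None of the error terms depends on $r$, so the induction closes.

*Coverage.* A rule with accuracy at least $\sigma$ and coverage $x$ satisfies, for some $r$,
$$\sigma x\le\frac{\sigma x}2+\sum_c\mathbb E\Big(\frac{W_c^r}m-\frac\sigma2\Big)_+=\frac{\sigma x}2+\mathbb E\Big(W^r_1-\frac{\sigma m}2\Big)_+ .$$
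Choose $u$ with $1+e^{u+h}=\sigma m/2$. The definition of the flow gives
$$f_r(u/T)\ge\kappa\,\ell^2e^{\alpha u}\,\mathbb E(W_1^r-\sigma m/2)_+ .$$
The left side is at most $\|f^*\|_\infty$. Hence $x\le C/(\sigma^pm^\alpha\ell^2)$. ∎

### 5.3 Above the threshold

We no longer assume (5).

**Lemma 5.4** *Suppose that $M_{r+1}\le T^2$ and $M_{r+1}-M_r\le T^{-3}$. For fixed $\delta>0$ and uniformly in $t\in[\delta,1-2\delta]$,*
$$f_r(t)\ge(1-o(1))\Big[g_m(t+\delta)+\iint_{\substack{s,s'\ge\delta\\ t+\delta\le s+s'\le1-2\delta}}f_r(s)f_r(s')\,ds\,ds'\Big]-o(1).$$

*Proof.* Let $P_c$ be the law of the factors given root label $c$. Under $P_c$ the factors remain independent and $N$ remains Poisson. The law of a first coordinate $v$ is reweighted by $v$ under $P_1$. By exchangeability, it is reweighted by $(m-v)/(m-1)$ under $P_2$.

For $m^t<k\le m$ and any event $\mathcal E$ determined by first coordinates, (1) gives
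$$\mathbb E(W_1^{r+1}-k)_+\ge\mathbb E[(U_1-kZ)\mathbf 1_{\mathcal E}]=\Big(1-\frac km\Big)P_1(\mathcal E)-k\Big(1-\frac1m\Big)P_2(\mathcal E).\tag{7}$$

Let $\nu(k)$ be the $P_1$-expected number of factors whose first coordinate exceeds $k$. Then $\nu(k)\le CT^2k^{-\alpha}$. Call a factor *big* if its first coordinate exceeds $m^{\delta/2}$, and put
$$\nu=\nu(m^{\delta/2}),\qquad\omega=(1-\nu)(1-4m^{-\delta}).$$
Let $S$ consist of the pairs $(v,v')=(1+\lambda m^s,1+\lambda m^{s'})$ with $s,s'\ge\delta$ and $t+\delta\le s+s'\le1-\delta$. Take $\mathcal E$ to be the union of two disjoint events:

- Exactly one factor is big, and its first coordinate exceeds $k$.
- Exactly two factors are big, neither is factor $0$, and their first coordinates satisfy $(v,v')\in S$ and $\omega vv'>k$.

Each $P_2$-probability is at most the expected number of qualifying factors or pairs. Each $P_1$-probability is at least $1-\nu$ times the corresponding expected number. Indeed, by the Poisson property, the remaining factors include a big one with probability at most $\nu$.

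Now use the identity $(1-k/m)v-k(1-v/m)=v-k$, together with $k<vv'\le4m^{1-\delta}$ in the second event. Inequality (7) becomes
$$\mathbb E(W_1^{r+1}-k)_+\ge\mathbb E(A_1-k)_++d\,\mathbb E(Y^1_1-k)_++\frac{d^2}2\mathbb E\big[(\omega Y_1^1Y_1^2-k)_+\mathbf 1_S\big]-\nu\,\nu(k).$$
All terms vanish for $k>m$.

Put $k=1+y$ and $u=tT$, and integrate against $p\alpha y^{\alpha-1}dy$ over $y\ge e^u$. The last term contributes $O(\nu T^3)=o(T^{-2})$. By (2) and (3),
$$\frac2{\ell^2}f_r(t)\ge\mathbb E\psi_u(A_1)+\frac{d^2}2\mathbb E\big[\psi_u(\omega Y_1^1Y_1^2)\mathbf 1_S\big]-o(T^{-2}).$$
We have $\psi_u(w)=(1-o(1))w^p$ when $w/e^u\to\infty$. This proves the claim with the $\mu_r\otimes\mu_r$ measure of the region defining $S$ in place of the double integral.

Finally, apply (S). Shifts larger than $\delta/2$ have polynomially small probability in $m$, while $\mu_r([0,\infty))=O(T^3)$. So that measure is at least the stated double integral minus $o(1)$. ∎

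**Lemma 5.5** *Fix $\delta>0$. If $m$ is large and $M_r>T^2$, then some rule of radius $r+O(T)$ has coverage at least $\gamma-\delta$ and accuracy $1-O(1/m)$.*

*Proof.* We build one test for each label $c$. Its *power* is the probability that it fires given root label $c$. Its *size* is its unconditional firing probability. All wrong root labels will give the same firing probability, which is at most twice the size.

If a test has power $P$ and size $s$, the number of children at which it fires is Poisson given the root label. The mean is at least $aP$ for root label $c$, and at most $2ds$ otherwise. We can therefore form two new tests.

- **OR** fires if some child fires. Its power is at least $1-e^{-aP}$ and its size is at most $ds$.
- **AND** fires if at least two children fire. Its power is at least $\Pr(\mathrm{Poisson}(aP)\ge2)$. Under a wrong root label it fires with probability at most $2d^2s^2$.

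Since $1/(1-e^{-x})\le1+1/x$, applying OR $j$ times with $a^jP\ge1$ gives power at least $P_*=(a-1)/(2a-1)$.

Let $P_u=\mathbb E[W_1^r\mathbf 1\{W^r_1\ge e^u\}]$. We have
$$T^2<M_r\le\sum_{u=0}^{\lfloor T\rfloor}e^{\alpha(u+1)}P_u ,$$
so $P_u\ge\kappa Te^{-\alpha u}$ for some $u$. The test $\{W_c^r\ge e^u\}$ has power $P_u$ and size at most $e^{-u}P_u$.

Apply OR $j$ times, where $j=O(T)$ is the least nonnegative integer with $a^jP_u\ge1$. The power is now at least $P_*$. Since $d=a^{1+1/\alpha}$, the size is at most
$$d^je^{-u}P_u\le C(P_ue^{\alpha u})^{-1/\alpha}=o(1).$$

One AND followed by a fixed number of ORs restores power $P_*$ and turns size $s$ into at most $C(1/m+s^2)$. After $O(T)$ such rounds, the size is $O(1/m)$. A further fixed number of ORs brings the power as close to $\rho$ as required, or above it, and keeps the size $O(1/m)$.

A final AND has power at least $\gamma-\delta/2$, and fires for each wrong label with probability $O(m^{-2})$. Predict $c$ when its test is the only one that fires. The probability that any wrong label fires is $O(1/m)$. ∎

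**Proof of Theorem 4.1(b,c).** Part (c) is Lemma 5.5 with $r=1$.

For (b), it suffices to show that $M_{\lceil T^5\rceil}>T^2$ for all large $m$. Suppose this fails along a subsequence. The pigeonhole principle then gives a depth $r=r(m)$ to which Lemma 5.4 applies.

Let $\underline f=\liminf f_r$ along that subsequence. Fatou's lemma, followed by $\delta\downarrow0$, gives
$$\underline f\ge g+Q\underline f\quad\text{almost everywhere}.$$

We must exclude infinite values. Fix $0<x<1/4$ and put $I=\int_x^{3x/2}f_r$. Integrating Lemma 5.4 over this interval, with $\delta=x/2$, gives
$$I\ge(1-o(1))\frac x2I^2-o(1).$$
So $\limsup I\le2/x$, and $\underline f$ is finite almost everywhere near zero.

Iterating $f\mapsto g+Qf$ from zero now yields a nonincreasing solution $f\le\underline f$ almost everywhere. It is therefore finite on $(0,1)$.

Since $\theta(g)<1$, we have $g\ge\kappa$ on $(0,2x)$ for some $x<1/4$. Then $f(x)\ge Qf(x)\ge\kappa x\int_0^xf$, so $f$ is integrable. It follows that $f\le\|g\|_\infty+\|f\|_1^2$. This bounded solution contradicts $\theta(g)<1$. ∎

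## 6. CONSEQUENCES

### 6.1 Randomized response

Suppose that each user reports with probability $\varepsilon$. A report is the true label with probability $\beta$, and otherwise a uniform label.

Let $J_0,J_1$ be the Bessel functions, with first positive zeros $j_0\approx2.405$ and $j_1\approx3.832$. For $1/2\le b\le1$, put
$$K(b)=\max_{0<z<j_1}\frac{zJ_1(z)}{J_0((1-b)z)} .$$
In particular, $K(1)=j_0J_1(j_0)\approx1.248$.

**Lemma 6.1** *If $g=\eta\mathbf 1\{t<b\}$ with $\eta>0$ and $1/2\le b\le1$, then $\theta(g)=K(b)/(2\eta)$.*

*Proof.* On $[0,1]$, the equation $f=g+Qf$ is equivalent to
$$f(t)=x-\eta\mathbf 1\{t\ge b\}-\int_0^tf*f,\qquad f(1)=0,\tag{8}$$
where $x=f(0)>0$. For given $x$, the first equation has at most one bounded solution, by Gronwall's inequality.

Put $z=2\sqrt x$ and
$$B(t)=\frac{zJ_1(zt)}{2t}=\sum_{k\ge0}\frac{(-1)^kx^{k+1}t^{2k}}{k!\,(k+1)!} .$$
The Catalan recurrence shows that $B=x-\int_0^tB*B$. Its derivative in $x$ is $H(t)=J_0(zt)$, which therefore satisfies $H=1-2\int_0^tB*H$. The solution of the first equation in (8) is thus
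$$f(t)=B(t)-\eta J_0(z(t-b))\,\mathbf 1\{t\ge b\}.$$
The term quadratic in $\eta$ vanishes because $2b\ge1$. The condition $f(1)=0$ reads
$$2\eta\,J_0((1-b)z)=zJ_1(z).\tag{9}$$

A nonnegative solution must have $z<j_1$. Indeed, $f\ge\eta$ on $[0,b)$ forces $j_1/z>b$. If $j_1/z\le1$, then $f(j_1/z)<0$, because $j_1-zb\le j_1/2<j_0$. Hence solvability implies $2\eta\le K(b)$.

Conversely, take any $z\in(0,j_1)$ and set
$$\eta=\min_{b\le t\le1}\frac{B(t)}{J_0(z(t-b))}>0 .$$
Then $f\ge0$, so the first equation in (8) makes $f$ nonincreasing. It vanishes at the minimizer, and hence at $1$. So $f$ is a solution and (9) holds. Maximizing over $z$ finishes the proof. ∎

**Corollary 6.1** *Suppose that $\log(\beta m)/\log m\to b\in[1/2,1]$. Under randomized response, the network is safe if*
$$\limsup\ \varepsilon\beta^pm^\alpha\ell^2<K(b),$$
*and exposed if the lower limit exceeds $K(b)$.*

*Proof.* With probability $\varepsilon/m$ we have $A_1=1-\beta+\beta m$, and otherwise $A_1\le1$. So $L_m\le(1+o(1))\varepsilon\beta^pm^\alpha$. For $t\ne b$,
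$$g_m(t)=(1+o(1))\tfrac12\,\varepsilon\beta^pm^\alpha\ell^2\,\mathbf 1\{t<b\}.$$
Apply Theorem 4.1 and Lemma 6.1. ∎

Since $\varepsilon\le1$, the threshold can be reached only when $b\ge1/p>1/2$. The corollary therefore describes the whole phase boundary. For constant $\beta$, a blurred report is worth asymptotically $\beta^p$ exact labels.

When everybody reports, we have the noise model of [8]. The critical truthfulness is then
$$\beta_c\sim\Big(\frac{K(1/p)}{m^\alpha\ell^2}\Big)^{1/p}.$$
The corresponding local differential privacy budget, $\log(1+\beta_c m/(1-\beta_c))$, equals
$$\frac{\log m-2\log\ell+\log K(1/p)}{p}+o(1).$$

### 6.2 General mechanisms and their combinations

**Corollary 6.2** *Every sequence of symmetric mechanisms with $\limsup\ell^2L_m<j_0J_1(j_0)$ leaves the network safe. The constant is optimal.*

*Proof.* For fixed $t>0$, we have $g_m(t)\le(1+o(1))\ell^2L_m/2$. Apply Theorem 4.1(a) with a constant profile, using Lemma 6.1 with $b=1$. Corollary 6.1 with $\beta=1$ gives optimality. ∎

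Together with Theorem 4.1(c), this shows that leakage decides the outcome up to a factor of order $\log^4m$.

The privacy budget does not decide it. Consider publishing a random list of $s$ labels, which with probability $1/2$ is conditioned to contain the true label. Take $m/s\sim T^{3/\alpha}$. The budget is $\log(1+m/s)=O(\log\log m)$, but
$$L_m\ge2^{-p}(m/s)^\alpha-1>T^2,$$
so the network is exposed.

**Corollary 6.3** *For every $k\ge1$, there are two symmetric mechanisms and participation rates with the following property. Either mechanism alone is safe at $k$ times its rate. Used together at their original rates, by disjoint random sets of users, they expose the network.*

*Proof.* Let a participating user publish a random list of $\lceil m^{1-b}\rceil$ labels containing the true one. By choosing the rate, we obtain any limiting profile $\eta\mathbf 1\{t<b\}$, with $\ell^2L_m$ bounded. Profiles add when disjoint groups use different list sizes. Take
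$$g_1=\eta_1\mathbf 1\{t<b\},\quad\eta_1=\frac1{400kb^2},\qquad g_2=\frac1{2k},$$
with $b<1/2$ to be chosen. Lemma 6.1 gives $\theta(g_2)>k$.

For $g_1$, consider
$$f(t)=\frac{e^{-t/b}}{16b^2(1+t/b)^2} .$$
The bound $\int_0^x(1+y)^{-2}(1+x-y)^{-2}dy\le8(1+x)^{-2}$ gives $Qf\le f/2$. Also $f/2\ge1/(128eb^2)>k\eta_1$ on $(0,b)$. So $\theta(g_1)>k$.

If $\theta(g_1+g_2)\ge1$, then some bounded $f$ solves $f=(g_1+g_2)/2+Qf$. Monotonicity gives $(f*f)(s)\ge\eta_1bf(s)/2$ for $s\ge b$. Gronwall's inequality then yields
$$f(1/2)\ge\frac1{4k}\exp\Big(\frac1{1600kb}\Big).$$
On the other hand, $f(1/2)\ge Qf(1/2)\ge f(1/2)^2/8$, so $f(1/2)\le8$. These bounds conflict for small $b$. Hence $\theta(g_1+g_2)<1$, and Theorem 4.1 applies. ∎

### 6.3 Adversaries that are not local

Very few exact labels suffice to expose the network. An adversary can therefore guess them and check each guess on held-out edges.

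**Theorem 6.1** *Fix $\delta>0$ in the model of Section 2. For all large $m$ and every symmetric mechanism with $L_m>0$, there is an algorithm with running time $\exp(nm^{-\alpha+\delta})$ and the following guarantee. With probability tending to one as $n\to\infty$, it labels at least $(\gamma-\delta)n$ nodes, and at least a $1-\delta$ fraction of these correctly. It uses the reports only to name the groups that it finds.*

*Proof.* Hold out each edge with a small probability $\delta_1$. The remaining graph is a block model of degree $(1-\delta_1)d$, with parameters $\alpha',\gamma'$ close to $\alpha,\gamma$.

Select each node independently with probability $T^3m^{-\alpha'}$. Revealing the selected labels would give leakage above $T^2$. For every assignment of labels to these nodes, run the rule of Lemma 5.5 on the remaining graph. With high probability this produces at most $\exp(2nT^4m^{-\alpha'})$ candidates, each a family of disjoint classes $S_1,\dots,S_m$.

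Keep only candidates whose classes all have size between $(\gamma'-2\delta_1)n/m$ and $2n/m$. By symmetry and the law of large numbers for local statistics, the true assignment gives such a candidate, with $O(n/m)$ mislabeled nodes.

Let $V_c$ be the set of nodes with label $c$. For a candidate, put
$$\Pi_0=\frac m{n^2}\sum_i|S_i|^2\le4,\qquad\Pi=\frac m{n^2}\sum_{i,c}|S_i\cap V_c|^2\le\Pi_0 .$$
Given the labels and the remaining graph, the number of held-out edges inside classes is a sum of independent Bernoulli variables. Its mean is
$$\frac{\delta_1dn}2\Big(\lambda\Pi+\frac{(1-\lambda)\Pi_0}m\Big)+o(n)\qquad(n\to\infty).$$
Fix $\delta_2>0$. For large $m$, Bernstein's inequality shows that this count estimates $\Pi$ within $\delta_2$, except with probability $2e^{-\kappa n}$. Here $\kappa$ does not depend on $m$, so a union bound covers all candidates when $m$ is large.

Choose the candidate with the smallest estimated value of $\Pi_0-\Pi$. The true assignment has $\Pi_0-\Pi=O(1/m)$, so the chosen candidate has $\Pi_0-\Pi\le3\delta_2$. Moreover,
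$$|S_i|^2-\sum_c|S_i\cap V_c|^2\ge|S_i|\Big(|S_i|-\max_c|S_i\cap V_c|\Big).$$
Hence at most $3\delta_2n/(\gamma'-2\delta_1)$ classified nodes differ from the plurality label of their class.

It remains to name the classes. Given the labels, the reports are independent of the classes. The mean of $A_c$ is $\mathbb EA_1^2>1$ at a node with label $c$, and $(m-\mathbb EA_1^2)/(m-1)<1$ at every other node. Maximizing the sum of $A_c$ over a class therefore finds a label whose count is within $o(n)$ of the plurality count. Taking $\delta_1$ and then $\delta_2$ small completes the proof. ∎

Thus, when $n\to\infty$ before $m\to\infty$, communities can be recovered without any labels all the way down to $d\lambda=1$. Below that value recovery is impossible [8, 4].

## 7. CONCLUSION AND FUTURE WORK

In the many-label block model with $1/d<\lambda<1/\sqrt d$, symmetric blurring has a sharp threshold against local selective prediction. The network determines which moment of the likelihood ratio matters, and the distribution of that moment across scales determines the exact threshold.

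Theorem 4.1 does not decide the case of margin exactly one. It also does not decide mechanisms whose leakage lies between orders $\log^{-2}m$ and $\log^2m$ and is carried by likelihood ratios of size $m^{o(1)}$. The main open question is whether the local threshold also limits all polynomial-time adversaries.
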